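# Dimension-Free Contraction Limits for Fixed-Shape Tubes with Hard Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturation-aware stochastic tubes rest on two contraction rates of one ellipsoid: a global rate $\lambda$, and a faster rate $\lambda_L$ that holds where the input does not saturate. We ask how far these rates can be separated when the ellipsoid is replaced by any convex set of fixed shape, and the saturated gain by any admissible state feedback. We prove that the best value of $\log(\lambda/\lambda_L)$ is at most $10/\zeta$ times its ellipsoidal optimum, where $\zeta$ is the least damping ratio of the poles relative to the circle of radius $\sqrt\lambda$. The bound is independent of the numbers of states and inputs, and the order $1/\zeta$ is sharp when these are unrestricted. For nonnegative real poles, the worst-case factor lies between 4 and 10. We also show that no shape lets a few actuators appreciably accelerate many slow real modes, and we find the optimal shape for controllable planar single-input plants. A reactor example illustrates the results.

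**Index Terms:** Predictive Control, Saturating Actuators, Contractive Sets, Performance Limitations

## I. Introduction

Tube-based Model Predictive Control (MPC) optimizes a nominal trajectory and uses an ancillary feedback to keep the true state close to it [1]. In stochastic MPC, the tube is a sequence of probabilistic reachable sets (PRS) [2]. When the noise is unbounded and the inputs are hard constrained, the feedback must saturate for large errors, and these errors decay essentially in open loop. Köhler and Zeilinger [3] therefore build their tubes from open-loop contraction. Karam, Tacchi-Bénard and Fiacchini [4], [5] recover the benefit of feedback by attaching two rates to the same ellipsoid: $\lambda$ holds everywhere, and $\lambda_L\le\lambda$ holds in the region of linearity. Their offline design minimizes $\lambda+\lambda_L$. They list the fixed geometry of the sets among the sources of conservatism, and they have since turned to semialgebraic sets [6].

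Nonquadratic Lyapunov functions are known to outperform quadratic ones for uncertain and saturated systems [7], [8], but the general estimates of their advantage depend on the dimension $n$. John's theorem loses a factor $\sqrt n$ in a contraction factor [9]. Schäffer's inequality [10], which bounds the determinant of a contraction that shrinks one direction strongly, loses $\sqrt{\mathrm{e}n}$. Houache, Szehr and Zarouf [11] recently proved that this loss is asymptotically exact over the complex field. Neither estimate is informative when both rates are close to one, as they are for a rapidly sampled plant. The closest dimension-free result is Newman's inequality [12], which bounds the derivative of a sum of real decaying exponentials by a constant times the sum of the exponents. It concerns a single direction, whereas a tube must contract in all unactuated directions at once.

This work asks how much of the trade-off between $\lambda$ and $\lambda_L$ is caused by the ellipsoid, and how much by the plant. We allow every convex shape, provided that the tube sections are scalings of one set, and every state feedback that respects the input bounds. The contributions are as follows.

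1. *A Newman-type inequality for many directions.* Ellipsoids obey a determinant inequality involving the real parts of the logarithmic poles. We prove that every shape obeys it with moduli in place of real parts, up to a factor 10 (Theorem 1).
2. *The value of shape.* At any $\lambda$ above the open-loop rate, no shape increases $\log(\lambda/\lambda_L)$ over the best ellipsoid by more than a factor $10/\zeta$. The order $1/\zeta$ is attained by plants of growing dimension (Theorem 2).
3. *Many slow modes.* Suppose that $\lambda\le1$ and that a plant with $m$ inputs has $N>9m$ real poles in $[p,1)$. Then every shape has $1-\sqrt{\lambda_L}\le(1-p)N/(N-9m)$ (Theorem 3).

To our knowledge, these are the first comparisons of this kind that do not deteriorate with the dimension. We also solve the controllable planar single-input case exactly. Finally, for a controllable single-input plant whose two largest poles have distinct nonzero moduli, we show that the offline problem of [5] has no minimizer and that its minimizing sequences produce arbitrarily long tubes.

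Section II states the problem, and Section III computes the ellipsoidal benchmark. Section IV treats arbitrary shapes, and Section V revisits the example of [5]. Three longer proofs are placed in the appendices.

### A. Notation

The spectral radius of $A$ is $\rho(A)$. Its eigenvalues, or poles, are counted with multiplicity. We write $\operatorname{Log}$ for the principal logarithm, $\operatorname{co}$ for the convex hull, and $\|x\|_P^2=x^\top Px$. A *shape* is a compact convex set $\Omega$ with the origin in its interior, and $|e|_\Omega=\min\{t\ge0: e\in t\Omega\}$ is its gauge. Ellipsoids are centered at the origin. Throughout,
$$a=\sqrt\lambda,\qquad b=\sqrt{\lambda_L},\qquad 0<b\le a .$$

## II. Problem Formulation

Consider the system $x_{k+1}=Ax_k+Bu_k+w_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathcal U=\{u\in\mathbb R^m:\|u\|_\infty\le1\}$.

**Assumption 1 (Regularity conditions).** The matrix $A$ is Schur stable, and $B$ has full column rank $m\ge1$.

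Let $v_k\in\mathcal U$ be the nominal input, and let $e_k$ be the deviation from the nominal state. An ancillary law is any map $\kappa:\mathbb R^n\times\mathcal U\to\mathcal U$. It gives the error dynamics
$$e_{k+1}=f(e_k,v_k)+w_k,\qquad f(e,v)=Ae+B\big(\kappa(e,v)-v\big).$$
The law used in [5] is $\kappa(e,v)=\varphi(v+Ke)$, where $\varphi$ is the componentwise saturation.

**Definition 1 (Certified rates).** A shape $\Omega$ certifies $(\lambda,\lambda_L)$ if some ancillary law has the following properties.

- (a) $|f(e,v)|_\Omega^2\le\lambda|e|_\Omega^2$ for all $e$ and all $v\in\mathcal U$.
- (b) For every $v_{\rm ss}<1$ there is $r_L>0$ such that $|f(e,v)|_\Omega^2\le\lambda_L|e|_\Omega^2$ whenever $|e|_\Omega^2\le r_L$ and $\|v\|_\infty\le v_{\rm ss}$.

The certificates of [4], [5] are ellipsoidal instances of this definition. The ancillary law can be eliminated from it.

**Lemma 1.** *A shape $\Omega$ certifies $(\lambda,\lambda_L)$ if and only if*
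$$A\Omega\subseteq a\Omega,\qquad A\Omega\subseteq b\Omega+\operatorname{im}B. \tag{1}$$

*Proof.* Let $e\in\Omega$. By (a), $Ae+B\kappa(te,0)/t\in a\Omega$ for all $t>0$. Since $\kappa$ is bounded, letting $t\to\infty$ gives the first inclusion. By (b), the same point lies in $b\Omega$ for small $t$, which gives the second.

Conversely, choose $\pi(e)$ with $|Ae+B\pi(e)|_\Omega\le b|e|_\Omega$. Since $B$ is injective, $\|\pi(e)\|_\infty$ is at most a constant times $|e|_\Omega$. Set $\kappa(e,v)=v+\theta\pi(e)$, where $\theta$ is the largest number in $[0,1]$ for which this input lies in $\mathcal U$. Then $f$ is a convex combination of $Ae$ and $Ae+B\pi(e)$, so (a) holds. For small $e$ and $\|v\|_\infty\le v_{\rm ss}$ we have $\theta=1$, so (b) holds. ∎

For the ellipsoid $\{e^\top Pe\le1\}$ one may take $\pi(e)=Ke$ with $K=-(B^\top PB)^{-1}B^\top PA$. If $m=1$, the law above is exactly $\varphi(v+Ke)$. If $m\ge2$, it scales the whole correction instead of clipping each component.

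**Remark 1 (Role of the two rates).** Take an ellipsoid with $\lambda<1$, i.i.d. zero-mean noise of covariance $W$, causal nominal inputs with $\|v_k\|_\infty\le v_{\rm ss}$, and $e_0=0$. Summing the expected increments of $e_k^\top Pe_k$ gives, for $0<\ell\le r_L$,
$$\frac1T\sum_{k<T}\Pr\{e_k^\top Pe_k>\ell\}\le\frac{\operatorname{Tr}(PW)}{\min\{(1-\lambda_L)\ell,\ (1-\lambda)r_L\}} .$$
Both rates therefore enter this standard estimate. The results below concern the rates themselves. They do not use the effective-rate bound of [5, Props. 2 and 3].

**Definition 2 (Rate gap and damping).** For $a>\rho(A)$, let $\tau(a)$ be the supremum of $\log(a/b)$ over all $b$ such that some shape certifies $(a^2,b^2)$. Let $\tau_{\rm E}(a)$ be the same supremum over ellipsoids. To each nonzero pole $\mu_i$ associate $s_i=\operatorname{Log}(a/\mu_i)$, and set
$$\zeta(a)=\min_i\frac{\operatorname{Re}s_i}{|s_i|}\in(0,1],$$
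with $\zeta(a)=1$ if $A$ is nilpotent.

At $a=1$, this is the usual damping ratio of the least damped pole. For every $a$, it equals one exactly when all poles are real and nonnegative.

**Definition 3 (Subsystem).** A subsystem of dimension $d\ge1$ is a pair $(\hat A,\hat B)$ such that $LA=\hat AL$ and $\hat B=LB$ for some $L\in\mathbb R^{d\times n}$ of rank $d$. Its input rank is $r=\operatorname{rank}\hat B$.

The poles of a subsystem are among those of $A$. If $\Omega$ satisfies (1), then $L\Omega$ satisfies (1) for the subsystem.

## III. Ellipsoidal Benchmark

### A. Achievable Rates

We first compute the quantity against which other shapes will be measured.

**Proposition 1.** *For $a>\rho(A)$,*
$$\tau_{\rm E}(a)=\min\ \frac1{d-r}\sum_{i=1}^d\operatorname{Re}s_i . \tag{2}$$
*The minimum is over all subsystems with $r<d$ and no zero pole, and the sum is over the poles of the subsystem. An empty minimum is $+\infty$.*

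*Proof.* See Appendix I. ∎

The expression in (2) takes finitely many values, so the minimum exists. We use this formula as a tool and claim no priority for it. For one input, it is a form of the pole-product condition familiar from quantized control [13]. The proof applies a standard Perron–Frobenius regularization [14] to the modified Riccati map of [15].

### B. The Offline Design Problem

For $m=1$, problem (23) of [5] minimizes $\lambda+\lambda_L$ over the pairs certified by ellipsoids. Order the poles by decreasing modulus.

**Corollary 1.** *Let $m=1$, let $(A,B)$ be controllable, and suppose that $|\mu_1|>|\mu_2|>0$. The infimum of $\lambda+\lambda_L$ over ellipsoids is $|\mu_1|^2+|\mu_2|^2$, and it is not attained. The condition number of $P$ diverges along every minimizing sequence.*

*Proof.* Every subsystem is controllable, so it has $r=1$. All but at most one of its poles have modulus at most $|\mu_2|$. By (2), an ellipsoid certifies $(a^2,b^2)$ whenever $a>|\mu_1|$ and $|\mu_2|<b<a$.

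Conversely, let $P$ certify $(a^2,b^2)$, and give $\mathbb C^n$ the norm $\|y\|^2=y^*P^{-1}y$. By (1), $\|A^\top y\|\le a\|y\|$ for all $y$, and $\|A^\top y\|\le b\|y\|$ when $B^\top y=0$. Restrict $A^\top$ to the span of its eigenvectors for $\mu_1$ and $\mu_2$. This plane contains a unit vector $y$ with $B^\top y=0$, so the singular values of the restriction satisfy $\sigma_1\le a$ and $\sigma_2\le b$. Schur's inequality gives
$$\lambda+\lambda_L\ge\sigma_1^2+\sigma_2^2\ge|\mu_1|^2+|\mu_2|^2 .$$
Equality throughout would make the restriction normal and force $b=|\mu_2|$. Then $y$ would be an eigenvector, contradicting controllability.

Finally, suppose that a minimizing sequence has a subsequence with bounded condition numbers. After normalizing $\operatorname{Tr}P=1$, it has a positive definite limit point. This limit attains the infimum, which is impossible. ∎

The base PRS of [5, Lemma 1] contains the set $\{e^\top Pe\le\operatorname{Tr}(PW)/\varepsilon\}$ at every positive horizon. For $W\succ0$, its diameter is therefore at least a constant times the square root of the condition number of $P$. Solving the design problem more and more accurately makes the tube arbitrarily long.

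## IV. Tubes of Arbitrary Shape

Given a shape $\Omega$ satisfying (1), let $\mathcal B$ be the set of finite sums $\sum_j\alpha_jx_j$ with $x_j\in\Omega$, $\alpha_j\in\mathbb C$ and $\sum_j|\alpha_j|\le1$. It is the unit ball of a complex norm $\|\cdot\|$. By linearity, (1) gives, for every complex $x$,
$$\|Ax\|\le a\|x\|,\qquad \min_{u\in\mathbb C^m}\|Ax+Bu\|\le b\|x\| . \tag{3}$$

### A. A Determinant Inequality for Every Shape

Comparing this norm with a Euclidean one would introduce the dimension. Instead, we select vectors that maximize a determinant, as in Auerbach's lemma, and follow that determinant along a resolvent.

**Theorem 1.** *Suppose that some shape certifies $(\lambda,\lambda_L)$. Then every subsystem with $r<d$ and nonzero poles $\mu_1,\dots,\mu_d$ satisfies*
$$(d-r)\log\frac ab\le10\sum_{i=1}^d\Big|\operatorname{Log}\frac a{\mu_i}\Big| . \tag{4}$$

*Proof.* Replace the plant by the subsystem and divide $A$ by $a$. We may then assume that $a=1$ and $b=\exp(-t)$ with $t>0$. In particular, $|\mu_i|\le1$. Put
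$$q=d-r,\qquad \delta=\frac{1-b}8,\qquad c=1-\delta .$$

*Step 1: the unactuated directions.* Choose a $q\times d$ matrix $H$ of rank $q$ with $HB=0$. Let $M=H(I-cA)$, which also has rank $q$. By (3), $HA\mathcal B\subseteq bH\mathcal B$.

Let $\gamma$ be the least number such that $H\mathcal B\subseteq\gamma M\mathcal B$. The identity $H=M+cHA$ gives $\gamma\le1+cb\gamma$. Therefore
$$HA\mathcal B\subseteq\frac b{1-cb}\,M\mathcal B . \tag{5}$$

*Step 2: an extremal determinant.* Among the $d\times q$ matrices with columns in $\mathcal B$, choose $X$ maximizing $D=|\det MX|$. Then $D>0$. Define
$$N(\xi)=MA(I-\xi A)^{-1}X=HA\big[I+(\xi-c)A(I-\xi A)^{-1}\big]X .$$
For $|\xi|<1$, the bracket has operator norm at most $1+|\xi-c|/(1-|\xi|)$. By (5) and the maximality of $D$,
$$|\det N(\xi)|\le D\left[\frac b{1-cb}\Big(1+\frac{|\xi-c|}{1-|\xi|}\Big)\right]^q . \tag{6}$$

The function
$$g(\xi)=\det(I-\xi A)\det N(\xi)=\pm\det\begin{bmatrix}I-\xi A&X\\ MA&0\end{bmatrix}$$
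is a polynomial. Since $A$ is invertible, $\xi N(\xi)\to-MX$ as $\xi\to\infty$. Hence $g$ has degree $d-q$, and its leading coefficient has modulus $D|\det A|$.

*Step 3: averaging over a tangent circle.* Write $\langle\cdot\rangle$ for the mean over the circle $\xi=c+\delta\exp(\mathrm i\theta)$. This circle lies in the open unit disc except at $\xi=1$. We have $\langle\log|\xi-\xi_0|\rangle=\log\max\{\delta,|c-\xi_0|\}$ for every $\xi_0$, and $|1/\mu_i-c|\ge\delta$. Consequently,
$$\langle\log|g|\rangle\ge\log(D|\det A|)+(d-q)\log\delta,\qquad \langle\log|\det(I-\xi A)|\rangle=\sum_i\log|1-c\mu_i| .$$

On the circle, $1-|\xi|\ge(1-|\xi|^2)/2=c\delta(1-\cos\theta)$. Moreover, $\langle\log(\alpha-\cos\theta)\rangle=\operatorname{arcosh}\alpha-\log2$ for $\alpha\ge1$. Thus
$$\Big\langle\log\Big(1+\frac\delta{1-|\xi|}\Big)\Big\rangle\le\Big\langle\log\frac{1+1/c-\cos\theta}{1-\cos\theta}\Big\rangle=\operatorname{arcosh}(1+1/c).$$
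Averaging the logarithm of (6) and rearranging yields
$$q\Big[\log\frac{1-cb}{\delta b}-\operatorname{arcosh}\Big(1+\frac1c\Big)\Big]\le\sum_i\log\frac{|1-c\mu_i|}{\delta|\mu_i|} . \tag{7}$$

*Step 4: constants.* Write $\mu_i=\exp(-s_i)$. Bernoulli's inequality gives
$$\frac{|1-c\mu_i|}{\delta|\mu_i|}=\Big|1+\frac{\exp(s_i)-1}\delta\Big|\le1+\frac{\exp|s_i|-1}\delta\le\exp\frac{|s_i|}\delta .$$
So the right side of (7) is at most $\delta^{-1}\sum_i|s_i|$.

On the left side, $(1-cb)/(\delta b)=1+8\exp t$, whose logarithm is at least $\log9+8t/9$ by convexity. Also $1+1/c=2+\delta/c\le2+t/7$. The concavity of $\operatorname{arcosh}$ shows that the bracket in (7) is at least
$$\log\frac9{2+\sqrt3}+\Big(\frac89-\frac1{7\sqrt3}\Big)t\ \ge\ 0.8\,(1+t).$$
Finally, $\delta\ge t/(8(1+t))$. Hence $\sum_i|s_i|\ge qt/10$. ∎

For $d-r=1$, inequality (4) is a discrete-time operator analogue of Newman's inequality. The factor $d-r$ is what makes it comparable with (2).

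### B. Comparison with Ellipsoids

For $\zeta_0\in(0,1]$, let $C(\zeta_0)$ be the supremum of $\tau(a)/\tau_{\rm E}(a)$ over plants of all dimensions and all $a\in(\rho(A),1)$ such that $\zeta(a)\ge\zeta_0$ and $\tau_{\rm E}(a)<\infty$.

**Theorem 2.** *For every plant and every $a>\rho(A)$,*
$$\tau_{\rm E}(a)\le\tau(a)\le\frac{10}{\zeta(a)}\,\tau_{\rm E}(a). \tag{8}$$
*Moreover,*
$$\max\Big\{4,\ \frac1{30\zeta_0}\Big\}\le C(\zeta_0)\le\frac{10}{\zeta_0} .$$

*Proof.* The first inequality in (8) is immediate, and so is the second if $\tau_{\rm E}(a)=\infty$. Otherwise, apply Theorem 1 to a subsystem attaining (2), and use $|s_i|\le\operatorname{Re}s_i/\zeta(a)$. The lower bounds on $C$ are proved in Appendix II. ∎

For nonnegative real poles, an ellipsoid with a linear gain therefore achieves at least one tenth of the optimal gap, however large the plant is. A large advantage for another shape requires poorly damped poles.

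**Remark 2 (Scope).** Theorem 1 holds for every ancillary law, including componentwise saturation. For $m\ge2$, the benchmark $\tau_{\rm E}$ is approached with the scaling law of Lemma 1. We do not claim that componentwise saturation approaches it. Families of sets whose shape changes with their size, such as those of [6], fall outside Definition 1.

### C. Many Slow Modes

When there are many more slow modes than inputs, (2) says that feedback barely improves on the open loop. The factor 10 in (8) would hide this effect, but it also holds for every shape.

**Theorem 3.** *Suppose that some shape certifies $(\lambda,\lambda_L)$. Then*
$$\sum_{\mu_i\ \text{real},\ \mu_i>b}(\mu_i-b)\le9m\,(a-b). \tag{9}$$
*In particular, if $\lambda\le1$ and $A$ has $N>9m$ real poles in $[p,1)$, then*
$$1-\sqrt{\lambda_L}\le\frac N{N-9m}(1-p).$$

*Proof.* See Appendix III. ∎

Only the constant in (9) can be improved. For a controllable single-input plant with an $n$-fold pole $p>0$ and $n\ge2$, formula (2) allows $b$ to approach $p(p/a)^{1/(n-1)}$. At this value, $n(p-b)/(a-b)\to1$ as $a\downarrow p$. Direct sums of $m$ such plants show that the factor $m$ is needed.

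### D. Planar Plants

In two dimensions the optimum can be found exactly. Define $h_0=0$, $h_1=1$ and $h_{l+1}=(\operatorname{Tr}A)h_l-(\det A)h_{l-1}$.

**Proposition 2.** *Let $n=2$ and $m=1$. Suppose that $(A,B)$ is controllable, $\det A\ne0$ and $a>\rho(A)$. Some shape certifies $(a^2,b^2)$, with $b\le a$, if and only if*
$$b\ge\sup_{1\le j<l}\ \frac{|\det A|^j\,|h_{l-j}|}{a^{j-1}|h_l|+a^{l-1}|h_j|}, \tag{10}$$
*where terms with zero denominator are omitted. The shape can be taken to be a polygon.*

*Proof.* Let $T=A^\top$, and take $y\ne0$ with $y^\top B=0$. By controllability, $y$ and $Ty$ are independent. The Cayley–Hamilton theorem gives $T^ly=h_lTy-(\det A)h_{l-1}y$. Induction on $j$ gives $h_jh_{l-1}-h_lh_{j-1}=(\det A)^{j-1}h_{l-j}$. Therefore
$$h_lT^jy-h_jT^ly=(\det A)^jh_{l-j}\,y . \tag{11}$$

If (1) holds, the norm $\|\eta\|_*=\max_{x\in\Omega}|\eta^\top x|$ satisfies $\|T^ly\|_*\le ba^{l-1}\|y\|_*$. Taking norms in (11) proves (10).

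Conversely, assume (10). The vectors $y_l=T^ly/(ba^{l-1})$ tend to zero, so $\mathcal C=\operatorname{co}\{\pm y,\pm y_1,\pm y_2,\dots\}$ is a polygon with the origin in its interior. It satisfies $T\mathcal C\subseteq a\mathcal C$.

We claim that $\mathcal C\cap\mathbb Ry=[-y,y]$. An endpoint of this segment other than $\pm y$ is of one of two kinds. It may be a vertex $\pm y_l$ with $h_l=0$, or it may be the crossing point of an edge from $\pm y_j$ to $\pm y_l$. In either case, taking $j=1$ in the first, it equals
$$\pm\frac{h_lT^jy-h_jT^ly}{b\,(a^{j-1}|h_l|+a^{l-1}|h_j|)} .$$
By (10) and (11), this point lies in $[-y,y]$, which proves the claim.

The polar $\Omega$ of $\mathcal C$ thus satisfies $A\Omega\subseteq a\Omega$ and $y^\top\Omega=[-1,1]$. Since $y^\top A\Omega=b\,y_1^\top\Omega\subseteq[-b,b]$, both inclusions in (1) hold. ∎

One oscillatory mode is enough to make the advantage over ellipsoids unbounded.

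**Corollary 2.** *Let $n=2$ and $m=1$. Let $A$ be $a\exp(-x)$ times the rotation by an angle $\theta$, where $x>0$ and $\theta/\pi$ is irrational. Then $\tau(a)/\tau_{\rm E}(a)\to\infty$ as $x\downarrow0$.*

*Proof.* By (2), $\tau_{\rm E}(a)=2x$. Put $\sigma_l=|\sin l\theta|>0$. Formula (10) gives
$$\exp\tau(a)=\inf_{j<l}\frac{\sigma_l\exp(jx)+\sigma_j\exp(lx)}{\sigma_{l-j}}\ge\inf_{j<l}\frac{\sigma_l+\sigma_j}{\sigma_{l-j}}\Big(1+x\,\frac{j\sigma_l+l\sigma_j}{\sigma_l+\sigma_j}\Big).$$
The first factor exceeds one for each pair $(j,l)$ and does not depend on $x$. The coefficient of $x$ is at least $\max\{j,\,l\sigma_j/2\}$, so it exceeds any given $R$ for all but finitely many pairs. Hence $\exp\tau(a)\ge1+Rx$ for all small $x$. ∎

## V. Numerical Example

### A. Setup

We take the reactor model of [5]:
$$A=\begin{bmatrix}0.95123&0\\0.08833&0.81873\end{bmatrix},\qquad B=-\begin{bmatrix}0.0048771\\0.0020429\end{bmatrix},\qquad W=0.003^2I,\qquad\varepsilon=0.2 .$$
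All values below are rounded evaluations of closed-form expressions. No simulation is involved.

### B. Offline Design

Corollary 1 gives the unattained optimal rates $(0.90484,\,0.67032)$. The rates computed numerically in [5] are $(0.9049,\,0.67035)$, which lie very close to this degenerate limit.

For comparison, fix $\lambda_L=0.66$ and solve the parametric Lyapunov equation $AXA^\top-\lambda_LX=BB^\top$ of [16]. In the norm given by $P=X^{-1}$, the squared singular values of $A$ are $\lambda_L$ and $\lambda=(\det A)^2/\lambda_L\approx0.919$. The larger one has left singular direction $B$. The gain $K=-(1-b/a)(B^\top PB)^{-1}B^\top PA$ therefore certifies these rates. Up to a scaling of $P$,
$$P\approx\begin{bmatrix}4.983&-0.637\\-0.637&4.084\end{bmatrix},\qquad K\approx\begin{bmatrix}27.7&5.3\end{bmatrix}.$$

### C. Comparison and Discussion

Table I reports the limiting back-offs $\big[(P^{-1})_{jj}\operatorname{Tr}(PW)/(\varepsilon(1-\lambda))\big]^{1/2}$ of the base PRS.

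**Table I.** Two ellipsoidal designs for the reactor.

| Design | $\lambda$ | $\lambda_L$ | Condition number | Back-off in $x_1$ | Back-off in $x_2$ |
|---|---|---|---|---|---|
| From [5] | 0.9049 | 0.67035 | 70 | 0.022 | 0.184 |
| Section V-B | 0.919 | 0.66 | 1.4 | 0.032 | 0.035 |

A slightly larger $\lambda$ reduces the back-off in $x_2$ fivefold, at the price of a larger one in $x_1$. Scenario 4 of [5] imposes $x_2\le0.15$. The first design's tightened constraint excludes the origin, and the second design's does not.

The remaining value of shape can also be measured. As $\lambda\uparrow1$, the best ellipsoidal $\lambda_L$ tends to $(\det A)^2\approx0.607$. At $a=1$, the supremum in (10) is reached at $(j,l)=(1,13)$ and gives $\lambda_L\approx0.378$. The optimal polygon thus increases the gap by a factor of about 1.95, and no shape does better.

## VI. Conclusion

For tubes of fixed convex shape, the trade-off between the saturated and linear contraction rates is largely a property of the plant. Other shapes improve on the ellipsoidal gap by at most a factor $10/\zeta$ in every dimension, and they do not let a few actuators appreciably accelerate many slow real modes. Three questions remain open: the exact value of $C(1)\in[4,10]$, the sharp dependence on $\zeta$ for a fixed number of inputs, and the additional cost of componentwise saturation.

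## Appendix I: Proof of Proposition 1

Suppose that an ellipsoid satisfies (1), and consider a subsystem. Choose coordinates in which the image of the ellipsoid is the Euclidean unit ball and the last $d-r$ rows of $\hat B$ vanish. All rows of $\hat A$ then have length at most $a$, and the last $d-r$ have length at most $b$. Hadamard's inequality gives $|\det\hat A|\le a^rb^{d-r}$. This proves that $\tau_{\rm E}(a)$ is at most the right side of (2).

Conversely, let $\log(a/b)>0$ be smaller than the right side of (2). Since $a>\rho(A)$, every subsystem satisfies
$$|\det\hat A|<a^rb^{d-r}. \tag{12}$$
For $P\succ0$, define the symmetric matrix $\Theta(P)$ by
$$x^\top\Theta(P)x=a^{-2}\|Ax\|_P^2+(b^{-2}-a^{-2})\min_u\|Ax+Bu\|_P^2 .$$
The map $\Theta$ is continuous. The minimum is at most $\|Ax\|_P^2$, so $\Theta(P)\preceq P$ implies both inclusions in (1).

Let $\beta=\|A\|_2^2/b^2$ and $\eta>0$. The map $P\mapsto(\Theta(P)+\eta I)/\operatorname{Tr}(\Theta(P)+\eta I)$ sends the compact convex set
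$$\Big\{P:\ \operatorname{Tr}P=1,\ P\succeq\frac{\eta}{\beta+n\eta}I\Big\}$$
into itself. Brouwer's theorem gives $P_\eta\succ0$ and $\nu_\eta>0$ with $\Theta(P_\eta)+\eta I=\nu_\eta P_\eta$. If some $\nu_\eta\le1$, the proof is complete.

Otherwise, a limit point $P\succeq0$ of $P_\eta$ as $\eta\to0$ has trace one and satisfies
$$\|x\|_P^2\le a^{-2}\|Ax\|_P^2+(b^{-2}-a^{-2})\|Ax+Bu\|_P^2\qquad\text{for all }x,u. \tag{13}$$
Taking $u=0$ gives $\operatorname{im}P\subseteq A^\top\operatorname{im}P$, and comparing dimensions gives equality. Write $P=L^\top L$ with $L$ of full row rank. Then $L$ defines a subsystem. Let $\Pi$ be the orthogonal projector onto $\operatorname{im}\hat B$. Minimizing over $u$ in (13) gives
$$I\preceq\hat A^\top\big(a^{-2}\Pi+b^{-2}(I-\Pi)\big)\hat A .$$
Taking determinants contradicts (12). ∎

## Appendix II: Lower Bounds in Theorem 2

Fix $a\in(0,1)$.

*Real poles.* We adapt the classical Chebyshev example for Newman's inequality. Take $0<a_0<a$ and $0<\gamma<1$, and set
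$$A=a_0\operatorname{diag}(1,\gamma,\dots,\gamma^N),\qquad \Omega=\operatorname{co}\{\pm(1,t,\dots,t^N)^\top:0\le t\le1\}.$$
Then $A\Omega\subseteq a\Omega$ and $\zeta(a)=1$. Let $T_N$ be the Chebyshev polynomial, and let $y$ be the coefficient vector of $t\mapsto T_N(2t/\gamma-1)$. Choose $B$ with $\operatorname{im}B=y^\perp$.

We have $y^\top A\Omega\subseteq[-a_0,a_0]$, while $y^\top\Omega$ contains $\pm T_N(2/\gamma-1)$. Hence (1) holds with $b=a_0/T_N(2/\gamma-1)$. Applying (2) to the whole plant gives
$$\frac{\tau(a)}{\tau_{\rm E}(a)}\ge\frac{\log T_N(2/\gamma-1)}{(N+1)\log(a/a_0)+\frac12N(N+1)\log(1/\gamma)} .$$
Let $a_0\uparrow a$ and then $\gamma\uparrow1$. Since $T_N'(1)=N^2$, the right side tends to $4N/(N+1)$. Letting $N\to\infty$ proves $C(\zeta_0)\ge4$.

*Poorly damped poles.* We may assume $\zeta_0\le1/20$, since otherwise $1/(30\zeta_0)<1$. Let $N=\lfloor1/(10\zeta_0)\rfloor\ge2$ and $n=2^N$. We use equi-isoclinic subspaces built from anticommuting matrices, as in [17]. Define
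$$\Gamma_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(N-j)},\qquad j=1,\dots,N .$$
These are symmetric, traceless, pairwise anticommuting involutions.

The matrix $S_j=(\Gamma_j+\Gamma_{j+1})/\sqrt2$ is orthogonal. Conjugation by $S_j$ exchanges $\Gamma_j$ and $\Gamma_{j+1}$ and negates the other generators. Conjugation by $U=S_1\cdots S_{N-1}$ therefore permutes the generators in an $N$-cycle, up to signs.

The orthogonal projector $\Pi=(I+\Gamma_1)/2$ has rank $n/2$, and $\Pi\Gamma_j\Pi=0$ for $j\ne1$. It follows that $\Pi U^l\Pi U^{-l}\Pi=\Pi/2$ for $1\le l<N$, so
$$\|\Pi U^l\Pi\|_2=2^{-1/2},\qquad1\le l<N. \tag{14}$$

Put $x=(\log2)/(2N)$ and $A=a\exp(-x)U$, and choose $B$ with $\operatorname{im}B=\ker\Pi$. Let $\mathcal D$ be the Euclidean unit ball of $\operatorname{im}\Pi$. Let $\Omega$ be the closed convex hull of the sets $\exp(-lx)U^l\mathcal D$, $l\ge0$. By (14), $\operatorname{im}\Pi$ and $U\operatorname{im}\Pi$ are complementary, so $\Omega$ is a shape.

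By construction, $A\Omega\subseteq a\Omega$. Using (14) for $l<N$ and $\exp(-lx)\le2^{-1/2}$ for $l\ge N$, we obtain $\Pi A\Omega\subseteq2^{-1/2}a\mathcal D$. Thus (1) holds with $b=a/\sqrt2$, and $\tau(a)\ge Nx$. Formula (2), applied to the whole plant, gives $\tau_{\rm E}(a)\le2x$. Finally,
$$\zeta(a)\ge\frac x{\sqrt{x^2+\pi^2}}\ge\frac1{10N}\ge\zeta_0,\qquad\frac{\tau(a)}{\tau_{\rm E}(a)}\ge\frac N2\ge\frac1{30\zeta_0}. \qquad∎$$

## Appendix III: Proof of Theorem 3

Counting eigenvalues through a perturbation determinant and Jensen's formula follows the approach of [18]. The use of a tangent disc to control zeros on a radius goes back to [19]. If $a=b$, the sum in (9) is empty, so assume $a>b$.

*Step 1: generating functions.* Let $(F,G)$, with $G$ injective, satisfy (3) with constants $(\alpha,\beta)$. From any $x_0$ there is a trajectory $x_{l+1}=Fx_l+Gu_l$ such that
$$\|x_l\|\le\beta^l\|x_0\|,\qquad\|Gu_l\|\le(\alpha+\beta)\beta^l\|x_0\| .$$
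The series $x(\xi)=\sum_lx_l\xi^l$ and $u(\xi)=\sum_lu_l\xi^l$ converge for $|\xi|<1/\beta$, and
$$(I-\xi F)\,x(\xi)=x_0+\xi Gu(\xi). \tag{15}$$

Apply this to $(A,B)$ at $\xi=1/z$, where $z=2a-b$. Since $\|x(1/z)\|\le z\|x_0\|/(z-b)$, the pair
$$F=(z-b)(zI-A)^{-1},\qquad G=(zI-A)^{-1}B$$
satisfies the second condition in (3) with $\beta=1$. It satisfies the first with $\alpha=(z-b)/(z-a)=2$. We work with this pair from now on.

*Step 2: a determinant of order $m$.* Choose $Y_0\in\mathbb C^{m\times m}$ maximizing $|\det Y_0|$ subject to the columns of $GY_0$ lying in $\mathcal B$. Replace $G$ by $GY_0$. Then $|\det Y|\le\gamma^m$ whenever all columns of $GY$ have norm at most $\gamma$.

Complete the columns of $G$ to a basis of $\mathbb C^n$. Start a trajectory at each basis vector, and extend (15) linearly. This gives matrices $X(\xi)$ and $U(\xi)$, holomorphic in the unit disc, with $(I-\xi F)X(\xi)=I+\xi GU(\xi)$. Define
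$$g(\xi)=\det\big(I_m+\xi U(\xi)G\big)=\det(I-\xi F)\det X(\xi).$$
Then $g(0)=1$. Each column of $G(I_m+\xi U(\xi)G)$ has norm at most $1+3|\xi|/(1-|\xi|)\le6/(1-|\xi|^2)$. Hence
$$|g(\xi)|\le\Big(\frac6{1-|\xi|^2}\Big)^m. \tag{16}$$
Each real pole $\mu_i\in(b,a]$ contributes, with multiplicity, a zero of $g$ at
$$\xi_i=1-\frac{\mu_i-b}{2(a-b)}\in[\tfrac12,1).$$

*Step 3: Jensen's formula.* The map $\psi(\omega)=3\omega/(4-\omega)$ sends the unit disc into itself and fixes the origin. For $\omega=R\exp(\mathrm i\theta)$ with $R<1$,
$$1-|\psi(\omega)|^2=\frac{8(2-R^2-R\cos\theta)}{|4-\omega|^2}\ge\frac{8R(1-\cos\theta)}{|4-\omega|^2} .$$
By (16), the mean of $\log|g\circ\psi|$ on this circle is at most $m\log(24/R)$. The function $g\circ\psi$ vanishes at $\omega_i=4\xi_i/(3+\xi_i)$, and $\log(1/\omega_i)\ge1-\omega_i\ge\frac34(1-\xi_i)$. Jensen's formula, with $R\uparrow1$, gives
$$\frac38\sum_i\frac{\mu_i-b}{a-b}\le m\log24 .$$
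Since $\frac83\log24<9$, inequality (9) follows.

The last assertion of the theorem is trivial if $b\ge p$. Otherwise, (9) gives $N(p-b)\le9m(1-b)$, which rearranges to the stated bound. ∎
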